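# How Much Do You Need to See? A Sharp Threshold for Learning Asymmetric Transforms from Shared Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformation between two feature spaces is useful because it can be learned on some categories and applied to others. We ask how many shared categories this takes when class labels are the only supervision. We answer the question exactly for Gaussian categories in dimension $d$, where each category also changes in its own way between the domains. If the parameters of category $c$ have correlation $\rho_c$ across domains, the threshold is $\sum_c\rho_c^4=1$. Below it, no method can recognize more than a bounded number of new categories, even with unlimited data. Above it, $O(d)$ unpaired examples and $O(\log d)$ matrix products yield a transformation that recognizes $e^{\Omega(d)}$ new categories. Thus the number of shared categories needed is independent of the dimension, and an efficient algorithm reaches the information-theoretic threshold.

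## 1. Introduction

When a camera, descriptor or codebook is replaced, the new feature vectors cannot be compared with the old ones. Kulis, Saenko and Darrell [14] proposed to learn an asymmetric transformation between the two spaces. Their largest gains came on categories with no labels in the target domain. In that experiment they also used correspondences between object instances. This leaves a basic question: *when do a few shared categories, with no correspondences, teach a transformation that works for all the others?*

A first count is discouraging. A transformation built from $m$ class means has rank at most $m$, so it captures a constant fraction of a $d$-dimensional shift only if $m=\Omega(d)$. Class covariances hold many more numbers, but they are observed in two unrelated coordinate systems. They also never match exactly, because a change of domain affects each category differently.

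In this paper, we find the exact point at which they become usable. In a standard generative model, each shared category contributes $\rho_c^4$, and transfer becomes possible when the contributions add up to more than one. At that point the number of recognizable new categories jumps from a constant to an exponential in $d$.

Both sides of the threshold come from products of class covariances. Such products generate everything that can be compared across domains without knowing the transformation. Below the threshold they carry a bounded amount of information in total. Above it, a power iteration that never uses the same category twice in a row amplifies the shared transformation faster than the noise.

Section 2 discusses earlier work. Section 3 gives the model, the results and the algorithm, and Section 4 gives examples. All proofs are in Appendix A.

## 2. Related Work

Following [14], transformations between heterogeneous features have been trained jointly with classifiers [8, 11]. Guarantees are known when matched pairs are available [6] or the transformation is sparse [22]. Covariance alignment is a common adaptation method [19], and matching covariances reduces the number of environments needed to find invariant features within one feature space [5].

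Another line of work asks when exactly matched distributions identify a map. Gulrajani and Hashimoto [10] give conditions for linear maps. Botvinick-Greenhouse and Yang [4] show that more than $2d+1$ generic densities identify a diffeomorphism. In our setting no single linear map matches the distributions, and the mismatch is as large as the signal. We know of no earlier sharp threshold for this problem.

Our methods have several sources. Non-backtracking iteration reaches the Kesten–Stigum threshold in community detection [3, 13]. We follow Hopkins and Steurer [12] in analyzing a polynomial of logarithmic degree through its second moment. Bordenave and Collins [2] apply Weingarten calculus to non-backtracking operators built from tensor products of Haar matrices. For words of fixed length, our leading diagrams are those of second-order freeness [17].

The lower bound uses invariant polynomials, as in [15]. The generating function that appears is known from the Hagedorn transition in gauge theory [1]. When the hidden transformation is a permutation, counting trees leads to Otter's threshold for graph matching [16]. That threshold concerns efficient algorithms, whereas ours also binds methods with unlimited computation.

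## 3. Learning Cross-Domain Transforms from Categories

We write $\tau=\frac1d\operatorname{tr}$ and $\langle Z,Z'\rangle=\operatorname{tr}(Z^TZ')$. The norm $\|\cdot\|$ is the operator norm.

### 3.1. Background: Categories in Two Domains

We use the probabilistic principal component model [20]. Category $c$ has source parameters $\mu_c\in\mathbb R^d$, $G_c\in\mathbb R^{d\times r}$ and target parameters $\mu'_c,G'_c$. Corresponding entries form independent pairs of standard Gaussians with correlation $\rho_c\in(0,1)$. We call $\rho_c$ the *fidelity* of the category. Different categories are independent.

An image of category $c$ in the source domain $\mathcal A$ or the target domain $\mathcal B$ is
$$
x=F_A\big(\alpha\mu_c+r^{-1/2}G_cz+\beta\epsilon\big),\qquad
y=F_B\big(\alpha\mu'_c+r^{-1/2}G'_cz'+\beta\epsilon'\big).
$$
Here $z,z',\epsilon,\epsilon'$ are fresh standard Gaussian vectors for each image, $\alpha>0$ and $\beta\ge0$. We call the vectors in parentheses *latent*. The feature maps $F_A\in\mathbb R^{d_A\times d}$ and $F_B\in\mathbb R^{d_B\times d}$ are injective and unknown. The scalar parameters are known.

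The learner receives labeled images of categories $1,\dots,m$ in both domains. It also receives unlabeled images, each from a fresh category. We consider two goals.

* **Estimating the transformation.** The learner outputs $W\in\mathbb R^{d_A\times d_B}$. In latent coordinates this is $W^\circ=F_A^+WF_B$, and the correct answer is $I$. Its *overlap* is
$$\operatorname{ov}(W)=\frac{|\operatorname{tr}W^\circ|}{\sqrt d\,\|W^\circ\|_F}\in[0,1],$$
with $0/0=0$. A matrix of rank $m$ has overlap at most $\sqrt{m/d}$.
* **Recognizing new categories.** There are $J$ fresh categories of fidelity $\rho_0$, each with one labeled source image. The learner must classify a target image from one of them, chosen uniformly.

### 3.2. The Threshold

Fix $m,\alpha,\beta$ and the fidelities, and put
$$\Theta=\sum_{c=1}^m\rho_c^4 .$$

**Theorem 3.1.**

**(a)** *Suppose $\Theta<1$. Let $F_B=FO$, where $F$ and $F_A$ are known and $O$ is a Haar orthogonal matrix. There is a constant $C$, independent of $d,r,J$, such that every learner has*
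$$\mathbb E\operatorname{ov}(W)^2\le C/d,\qquad \Pr(\text{correct classification})\le C/\sqrt J .$$
*This holds even if the learner knows the exact training and unlabeled distributions in both domains, and the exact source distributions of the new categories.*

**(b)** *Suppose $\Theta>1$ and $r/d\to\gamma\in(0,\infty)$. For every $\eta>0$ there are $b,C>0$ such that the following holds for all large $d$ and all $F_A,F_B$. Given $Cd$ labeled images per category and $Cd$ unlabeled images in each domain, the algorithm of Section 3.2.2 produces, with probability at least $1-\eta$,*

* *a transformation with overlap at least $b$, and*
* *a classification rule with error at most $e^{-bd}$ for every $J\le e^{bd}$.*

A further number of categories independent of $d$ makes the transformation nearly exact, up to scale.

**Corollary 3.2.** *In case (b), add any fixed number $m'$ of training categories of fidelity $\rho_0$. For large $d$, one more step gives $1-\operatorname{ov}(W)^2\le C'/m'$ with probability at least $1-2\eta$, where $C'$ does not depend on $m'$ or $d$.*

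#### 3.2.1 Analysis

The positive result rests on a statement that needs only rotation invariance. For a positive vector $x\in\mathbb R^m$, $m\ge2$, let $\lambda(x)$ be the Perron root of the matrix $(\mathbf 1_{c\ne c'}x_{c'})$. Its Perron vector has entries $1/(\lambda(x)+x_c)$. Hence
$$
\sum_c\frac{x_c}{\lambda(x)+x_c}=1,\qquad
\sum_{c_1,\dots,c_t:\ c_i\ne c_{i+1}}\ \prod_{i}x_{c_i}\asymp\lambda(x)^t. \tag{1}
$$
The implied constants depend only on $m$ and on upper and lower bounds for the $x_c$.

Let $P_{c,a},Q_{c,a}$, for $c\le m$ and $a\le L$, be real $d\times d$ matrices. Define the signal and the noise of category $c$ by
$$
s_c=\sum_a\tau(P_{c,a}Q_{c,a}^T),\qquad
\nu_c=\sum_{a,a'}\tau(P_{c,a}P_{c,a'}^T)\,\tau(Q_{c,a}Q_{c,a'}^T).
$$
A *word* is a sequence $w=((c_1,a_1),\dots,(c_k,a_k))$ with $c_i\neq c_{i+1}$. Put $P_w=P_{c_1,a_1}\cdots P_{c_k,a_k}$, define $Q_w$ likewise, and let
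$$\mathcal T(Z)=\sum_{|w|=k}P_wZQ_w^T .$$

**Theorem 3.3.** *Fix $m\ge2$, $L$, $R\ge1$ and $\delta>0$. Suppose the matrices are traceless with norm at most $R$, that $s_c\ge1/R$ for all $c$, and that*
$$\lambda(s)^2\ge(1+\delta)\lambda(\nu).$$
*Conjugate all matrices of category $c$ by $U_c$, where $U_1,\dots,U_m$ are independent Haar orthogonal matrices. There are $K,C$, depending only on $m,L,R,\delta$, such that for $k=\lceil K\log d\rceil$ and large $d$,*
$$
\mathbb E\|\mathcal T\|_{HS}^2\le C\lambda(s)^{2k},\qquad
\Pr\big[\langle I,\mathcal T(I)\rangle\ge d\,\lambda(s)^k/C\big]=1-o(1),
$$
*uniformly over the matrices.*

So although $\mathcal T$ acts on a space of dimension $d^2$, the single direction $I$ accounts for a constant fraction of its Hilbert–Schmidt norm.

To reach the threshold we apply polynomials to the covariances. Let $S_c=G_cG_c^T/r$ and $S'_c=G'_cG_c'^T/r$. Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of the Marchenko–Pastur law, the limiting spectral law of $S_c$.

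**Lemma 3.4.** *For each $a$, $\tau\big(p_a(S_c)p_a(S'_c)\big)\to\rho_c^{2a}$ in probability.*

With the best weights, the signal and the noise of category $c$ both approach $\sum_{a\ge1}\rho_c^{4a}=\rho_c^4/(1-\rho_c^4)$. By (1), the corresponding Perron root exceeds one exactly when $\Theta>1$.

The converse rests on a count of invariants. Let $V=(\mathbb R^d)^p\oplus(\mathbb R^{d\times r})^m$. The group $\Gamma=O(d)\times O(r)^m$ acts on $V$ by $u_i\mapsto Ou_i$ and $G_c\mapsto OG_cR_c^T$. Let $\Lambda$ multiply $G_c$ by $\rho_c$, and each $u_i$ by a fixed number in $(0,1)$.

Let $\mathbb Q$ be the law of two independent standard Gaussians $v,v''\in V$. Let $\mathbb P_g$ be the law of $\big(v,\ g(\Lambda v+(I-\Lambda^2)^{1/2}v'')\big)$, and put $\mathcal L_g=d\mathbb P_g/d\mathbb Q$.

**Lemma 3.5.** *If $\Theta<1$, then*
$$\mathbb E_{\mathbb Q}\Big(\int_\Gamma\mathcal L_g\,dg\Big)^2\quad\text{and}\quad\mathbb E_{\mathbb Q}\Big\|\int_\Gamma\mathcal L_g\,O\otimes O\,dg\Big\|_F^2$$
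*are bounded independently of $d$ and $r$.*

#### 3.2.2 Algorithm

In each domain, split the unlabeled images into batches $0,1,\dots,m$. Let $\hat C_c$ be the second moment matrix of source batch $c$, divided by $1+\alpha^2+\beta^2$. Let $\hat\Sigma_c$ be the sample covariance of source category $c$. Primes denote the target versions.

1. Whiten each domain using batch $0$. Both domains now have dimension $d$.
2. Form $H_c=\hat\Sigma_c\hat C_c^{-1}-\beta^2I$ and $H_c'=\hat\Sigma'_c\hat C_c'^{-1}-\beta^2I$. With $\bar p_a(H)=p_a(H)-\tau(p_a(H))I$, define
$$\Phi_c(Z)=\sum_{a=1}^L\rho_c^{2a}\,\bar p_a(H_c)\,Z\,\bar p_a(H'_c).$$
3. Draw a standard Gaussian matrix $Z_0$ and set $M_c=\Phi_c(Z_0)$. Repeat $k-1$ times, simultaneously for all $c$:
$$M_c\leftarrow\Phi_c\Big(\sum_{c'\ne c}M_{c'}\Big).$$
4. Output $W=\sum_cM_c$, scaled so that $\|W\|_F=\sqrt d$ in the whitened coordinates.

Here $L$ is a constant and $k=O(\log d)$. To classify $y$, delete the singular values of $W$ above a large constant to obtain $\tilde W$. Then choose the source example $x_j$ that maximizes $|x_j^T\tilde Wy|$.

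## 4. Examples

We report no experiments. The numbers below follow from the theorems.

**Equal fidelities.** The critical fidelity for $m$ categories is $m^{-1/4}$.

| Shared categories | 2 | 3 | 15 | 100 |
|---|---|---|---|---|
| Critical fidelity | 0.841 | 0.760 | 0.508 | 0.316 |

The new-category protocol of [14] trains on about 15 categories.

**Few target labels.** Suppose the unlabeled covariances are known exactly. Let each category have $n_A$ source and $n_B$ target images, both proportional to $d$. Take $L=1$, with $P,Q$ the traceless parts of the latent sample covariances. Up to $o(1)$,
$$\tau(PQ)=\rho^2d/r,\qquad \tau(P^2)=d/r+(1+\beta^2)^2d/n_A,$$
and similarly for $Q$. Theorem 3.3 applies when
$$
(m-1)\rho^4>\Big(1+\frac{(1+\beta^2)^2r}{n_A}\Big)\Big(1+\frac{(1+\beta^2)^2r}{n_B}\Big).
$$
For $m=15$, $\rho=0.9$, $\beta=0$ and plentiful source data, $n_B=r/8$ suffices. The target images of a category then span only an eighth of its directions of variation.

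## 5. Conclusion

We determined when class labels suffice to learn a transformation between unrelated feature spaces in a Gaussian model of categories. The answer is independent of the dimension, and a simple iteration attains it. The guarantee behind the iteration holds for arbitrary independent rotation-invariant categories, while the matching impossibility result uses the Gaussian model. We have not settled the critical case $\Theta=1$, or the best constant in the sample size above the threshold.

## References

[1] O. Aharony, J. Marsano, S. Minwalla, K. Papadodimas, and M. Van Raamsdonk. The Hagedorn/deconfinement phase transition in weakly coupled large N gauge theories. *Adv. Theor. Math. Phys.*, 2004.

[2] C. Bordenave and B. Collins. Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations. *Invent. Math.*, 2024.

[3] C. Bordenave, M. Lelarge, and L. Massoulié. Non-backtracking spectrum of random graphs. In *FOCS*, 2015.

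[4] J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

[5] Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, and A. Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. In *NeurIPS*, 2022.

[6] C. Clum, D. G. Mixon, and T. Scarnati. Matching component analysis for transfer learning. arXiv:1909.01797, 2019.

[7] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

[8] L. Duan, D. Xu, and I. Tsang. Learning with augmented features for heterogeneous domain adaptation. In *ICML*, 2012.

[9] E. Friedgut. Hypergraphs, entropy, and inequalities. *Amer. Math. Monthly*, 2004.

[10] I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. In *ICML*, 2022.

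[11] J. Hoffman, E. Rodner, J. Donahue, T. Darrell, and K. Saenko. Efficient learning of domain-invariant image representations. In *ICLR*, 2013.

[12] S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: Community detection and related problems. In *FOCS*, 2017.

[13] F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová, and P. Zhang. Spectral redemption in clustering sparse networks. *PNAS*, 2013.

[14] B. Kulis, K. Saenko, and T. Darrell. What you saw is not what you get: Domain adaptation using asymmetric kernel transforms. In *CVPR*, 2011.

[15] D. Kunisky, C. Moore, and A. Wein. Tensor cumulants for statistical inference on invariant distributions. In *FOCS*, 2024.

[16] C. Mao, Y. Wu, J. Xu, and S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. In *STOC*, 2023.

[17] J. Mingo and M. Popa. Real second order freeness and Haar orthogonal matrices. *J. Math. Phys.*, 2013.

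[18] C. Procesi. The invariant theory of n × n matrices. *Adv. Math.*, 1976.

[19] B. Sun, J. Feng, and K. Saenko. Return of frustratingly easy domain adaptation. In *AAAI*, 2016.

[20] M. Tipping and C. Bishop. Mixtures of probabilistic principal component analyzers. *Neural Computation*, 1999.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] J. T. Zhou, I. Tsang, S. J. Pan, and M. Tan. Heterogeneous domain adaptation for multiple classes. In *AISTATS*, 2014.

## A. Appendix: Proofs

### Proof of Theorem 3.3

Write $\lambda=\lambda(s)$. Constants depend only on $m,L,R,\delta$.

Let $\mathcal H$ be the space of $d\times d$ matrices with inner product $\tau(Z^TZ')$. The tensor $N_c=\sum_aP_{c,a}\otimes Q_{c,a}\in\mathcal H\otimes\mathcal H$, viewed as an operator on $\mathcal H$, has trace $s_c$, Hilbert–Schmidt norm $\sqrt{\nu_c}$ and rank at most $L$. So $\nu_c\ge s_c^2/L$, and (1) applies to both $s$ and $\nu$ with uniform constants.

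**Step 1: Weingarten estimates.** For perfect matchings $\sigma,\pi$ of $2q$ points, let $\#(\sigma\cup\pi)$ be the number of cycles in their union. Put $\operatorname{dist}(\sigma,\pi)=q-\#(\sigma\cup\pi)$.

A *switch* re-pairs two pairs of a matching. It changes the number of cycles by at most one, and it raises that number only by splitting a cycle. Any cycle with more than two points can be split. Hence dist is the distance in the graph of switches, and:

(∗) every matching on a shortest path from $\sigma$ to $\pi$ pairs points only within cycles of $\sigma\cup\pi$.

The Weingarten formula [7] states that, for Haar orthogonal $U$,
$$\mathbb E\prod_{x=1}^{2q}U_{i_xi'_x}=\sum_{\sigma,\pi}\delta_\sigma(i)\,\delta_\pi(i')\operatorname{Wg}(\sigma,\pi).$$
Here $\delta_\sigma(i)$ indicates that $i$ is constant on the pairs of $\sigma$, and Wg is the inverse of the matrix $(d^{\#(\sigma\cup\pi)})$.

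Let $q=O(\log d)$, and expand the inverse of $(d^{-\operatorname{dist}(\sigma,\pi)})$ in a Neumann series about the identity. Refine each chain of matchings in this series to a path of switches. A path of length $u$ comes from at most $2^u$ chains. With $j=\operatorname{dist}(\sigma,\pi)$, this gives
$$|d^q\operatorname{Wg}(\sigma,\pi)-\mathbf 1_{\sigma=\pi}|\le\sum_{u\ge\max(j,1)}(2/d)^u\,\#\{\text{paths of length }u\text{ from }\sigma\text{ to }\pi\}.$$
There are at most $q^{2u}$ such paths. By (∗), there are at most $(2j)^{2j}$ when $u=j$. For large $d$ we conclude that
$$
\operatorname{Wg}(\sigma,\sigma)=(1+o(1))d^{-q},\qquad
|\operatorname{Wg}(\sigma,\pi)|\le d^{-q-j}\cdot\begin{cases}2(2q^2)^j&\text{always},\\ C&\text{if }j\le2.\end{cases}\tag{2}
$$

**Step 2: Diagrams.** We expand the expectations of
$$
X=\langle I,\mathcal T(I)\rangle=\sum_w\operatorname{tr}(P_wQ_w^T),\qquad X^2,\qquad
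\|\mathcal T\|_{HS}^2=\sum_{w,w'}\operatorname{tr}(P_wP_{w'}^T)\operatorname{tr}(Q_wQ_{w'}^T).
$$
Each summand has $t\in\{1,2\}$ traces and $t$ words, hence $n=tk$ *positions*. A position has a *color* $c$, an index $a$, and two *letters*, $P_{c,a}$ and $Q_{c,a}$. Each letter has a row *slot* and a column slot. There are three fixed matchings of the slots:

* $\ell$ joins the two slots of each letter.
* $\kappa$ joins the slots identified by matrix products and traces. Its pairs are *corners*.
* $\iota$ joins the two letters at each position, row to row and column to column.

The $2t$ corners at the ends of words are *junctions*. Every other corner joins letters of different colors.

Apply the Weingarten formula to each color. The result is a sum over *diagrams* $(\sigma,\pi)$, which are pairs of matchings of the slots, and over colorings for which both matchings join equal colors. Each cycle of $\kappa\cup\sigma$, called a *face*, contributes $d$. Each cycle of $\ell\cup\pi$, called a *block*, contributes the trace of the product of its letters, some of them transposed.

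The size of a face is its number of corners, and the size of a block is its number of letters. Blocks of size one vanish by tracelessness. Faces of size one can occur only at junctions. We discard all diagrams that violate these conditions.

Let $j=\operatorname{dist}(\sigma,\pi)$. After normalizing the traces of blocks, a diagram carries the power $d^e$, where
$$e=\#\text{faces}+\#\text{blocks}-2n-j .$$
Let $f_1$ be the number of faces of size one, and define the *defect*
$$
D=(2t-f_1)+\sum_{\text{faces}}(\text{size}-2)_++\sum_{\text{blocks}}(\text{size}-2)+2j .
$$
All four terms are nonnegative. Face sizes sum to $2n$, as do block sizes. Therefore
$$e=t-D/2. \tag{3}$$

**Step 3: Counting diagrams.** Call a slot *regular* if $\sigma$ and $\pi$ agree on it, its face and block both have size two, and neither it nor its partner lies in a junction. There are $O(D+1)$ irregular slots.

Number the slots of each product $P_w,Q_w,P_{w'},Q_{w'}$ from $1$ to $2k$. The regular slots form $O(D+1)$ maximal intervals, which we call *runs*. At a regular slot $x$ we have $\pi(\ell x)=\ell\pi(x)$ and $\sigma(\kappa x)=\kappa\sigma(x)$. So consecutive slots of a run have consecutive partners. On each run, $\sigma=\pi$ is thus a translation $x\mapsto x+x_0$ or a reflection $x\mapsto x_0-x$ into a single product.

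A diagram is determined by its irregular slots, their partners, and one partner and one sign for each run. Hence
$$\#\{\text{diagrams of defect }D\}\le(Ck)^{C(D+1)}. \tag{4}$$

Call a position *straight* if $\sigma=\pi=\iota$ on its slots. A run that contains both $P$-slots of a straight position equals $\iota$ throughout. So the straight positions form $O(D+1)$ intervals within the words, as do the others.

**Step 4: Weights.** For a diagram and a coloring, sum the product of the normalized traces of blocks over all indices $a$. The *weight* of the diagram is the sum, over colorings, of the absolute value of this quantity. If $v$ positions are not straight, we claim that
$$\text{weight}\le C^{D+1}\lambda^n\zeta^v,\qquad \zeta=(1+\delta)^{-1/4}. \tag{5}$$

A straight position of color $c$ contributes $s_c$. Dropping the color constraints between intervals and using (1), the straight positions contribute at most $C^{D+1}\lambda^{n-v}$.

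Cut the other intervals into *pieces* of a constant length $u$, chosen below, with at most one shorter piece per interval. Call a piece *bad* if it is short, or contains an irregular slot, or its $P$-slots lie in a reflection run whose center $x_0/2$ falls within the piece. There are $O(D+1)$ bad pieces. Call the others *good*.

Link two positions if they have letters in a common block. Each connected component must have a single color.

No component lies within one good piece. If it did, the run containing the $P$-slots of that piece would map a slot of the piece into the piece. A reflection would then have its center there. A translation by zero would be $\iota$, making the positions straight. A nonzero translation would map the component into itself, which is impossible for a finite set.

Fix the indices $a$ on bad pieces and the colors of all components that meet bad pieces. There are at most $C^{D+1}$ choices. Given all the colors, summing the remaining indices contracts the tensors $N_c$ of good positions along paths and cycles. Transposition is an isometry of $\mathcal H$, the paths end at matrices of norm at most $R$, and each cycle contains at least two tensors. The absolute value of the result is therefore at most
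$$C^{D+1}\prod_{\text{good positions }i}\sqrt{\nu_{c_i}}.$$

It remains to sum over colors. To each good piece attach the function $f=\prod_i\sqrt{\nu_{c_i}}$ of its colors, set to zero if two consecutive colors agree. By (1), $\|f\|_2^2\le C_0\lambda(\nu)^u$, with $C_0$ independent of $u$. Fixing or identifying variables cannot increase this norm.

Each remaining color variable occurs in at least two of these functions. In that situation the generalized Cauchy–Schwarz inequality [9] states that $\sum\prod f\le\prod\|f\|_2$. Choose $u$ so that $C_0^{1/(2u)}\le(1+\delta)^{1/4}$. Each good position then costs at most $(1+\delta)^{1/4}\sqrt{\lambda(\nu)}\le\zeta\lambda$. This proves (5).

By (2)–(5), the diagrams of defect $D$ with at least $v$ non-straight positions contribute, in absolute value, at most
$$(Ck)^{C(D+1)}\,d^{\,t-D/2}\,\lambda^n\zeta^v. \tag{6}$$
Since $k=O(\log d)$, these bounds decrease geometrically in $D$ for large $d$.

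**Step 5: The signal.** Consider $X$ or $X^2$, and suppose $D=0$. Then $\sigma=\pi$, each junction is a face, and all other faces and all blocks have size two. Starting from a junction and moving along the word forces $\sigma=\pi=\iota$.

Let $\Sigma_k\asymp\lambda^k$ be the second sum in (1) for the vector $s$ and length $k$. By (2), this diagram contributes $(1+o(1))(d\Sigma_k)^t$. By (6), all others contribute $o(d^t\lambda^{tk})$. Chebyshev's inequality gives $X/(d\Sigma_k)\to1$ in probability, which is the second assertion.

**Step 6: The norm.** Now consider $\|\mathcal T\|_{HS}^2$. Choose $K$ so that $\zeta^k\le d^{-2}$. By (6), the diagrams with no straight position contribute $o(\lambda^{2k})$. So do the diagrams with $e\le-1$.

Take a diagram with a straight position. The $2k$ positions lie on a circle, which both traces follow. The non-straight positions form $h$ maximal arcs of this circle. If $h=0$, then $e=0$.

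If $h\ge1$, delete the straight positions. At each end of each remaining arc, join the freed $P$-slot and $Q$-slot by a new corner. Deleting a maximal arc of $i$ straight positions removes $i$ blocks, $i-1$ faces and $2i$ letters, and leaves $j$ unchanged. So the reduced diagram has exponent $e'=e+h$.

The reduced diagram has one trace for each arc. If it has $q$ letters and corner matching $\kappa'$, the triangle inequality gives
$$
e'=q-\operatorname{dist}(\kappa',\sigma)-\operatorname{dist}(\sigma,\pi)-\operatorname{dist}(\pi,\ell)\le q-\operatorname{dist}(\kappa',\ell)=h .
$$
Hence $e\le0$.

Suppose $e=0$. Then $\sigma$ and $\pi$ lie on a shortest path from $\kappa'$ to $\ell$. By (∗) they do not join different arcs, so each arc is a diagram on one trace with exponent one. An arc with no original junction in its interior is a diagram for $X$ with a shorter word. By (3) it has defect zero, and by Step 5 it is straight, a contradiction.

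So every arc contains a junction, and the diagram equals $\iota$ outside the $O(v)$ slots nearest the junctions. Also $D=4$ by (3). The description in Step 3, restricted to those slots, shows that there are at most $(v+2)^C$ such diagrams for each $v$. They have $j\le2$, so by (2) and (5) they contribute at most
$$C\lambda^{2k}\sum_{v\ge0}(v+2)^C\zeta^v=O(\lambda^{2k}).\qquad\blacksquare$$

### Proof of Lemma 3.4

Drop the index $c$, and write $G'=\rho G+\sqrt{1-\rho^2}\,G''$ with $G''$ independent of $G$. Expand $S'^a$ and average over $G''$ by Wick's formula. The term with no $G''$ is $\rho^{2a}S^a$.

Every other term is a multiple of a power $S^i$ with $i<a$. Each Wick contraction costs a factor $1/r$ and creates at most one closed loop. A loop contributes $d$, $r$, or the trace of a power of $S$. The coefficient of $S^i$ is therefore a polynomial in $d/r$, $1/r$ and normalized traces of powers of $S$. By the Marchenko–Pastur theorem it converges in $L^2$ to a constant.

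Since $p_a$ is orthogonal to all polynomials of lower degree, $\mathbb E\,\tau(p_a(S)p_a(S'))\to\rho^{2a}$. The variance tends to zero by the Gaussian Poincaré inequality. ∎

### Proof of Lemma 3.5

The matrix $\Lambda$ commutes with $\Gamma$. A Gaussian integral (Mehler's formula) gives
$$\mathbb E_{\mathbb Q}\mathcal L_g\mathcal L_{g'}=\det(I-\Lambda^2g^{-1}g')^{-1}.$$
So the two quantities are
$$\int_\Gamma\frac{dg}{\det(I-\Lambda^2g)}\qquad\text{and}\qquad\int_\Gamma\frac{(\operatorname{tr}O)^2\,dg}{\det(I-\Lambda^2g)}.$$

The reciprocal determinant is the sum of the traces of $\Lambda^2g$ on the symmetric powers of $V$. Averaging over $g$ projects onto the invariants. The first integral is therefore the total weight of a basis of invariant polynomials that are homogeneous in each summand of $V$. Here each factor from a summand with correlation $\rho$ has weight $\rho^2$.

The first fundamental theorem for the orthogonal group [18] states that invariants are generated by complete contractions of indices. Contracting the $O(r)$ indices leaves the matrices $S_c$. The generators are then
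$$\operatorname{tr}(S_{c_1}\cdots S_{c_t})\quad(t\ge1),\qquad u_i^TS_{c_1}\cdots S_{c_t}u_{i'}\quad(t\ge0),$$
for arbitrary sequences $c_1,\dots,c_t$. Each factor $S_c$ has weight $\rho_c^4$. So the weights $\omega$ of the generators satisfy
$$\sum\omega\le(1+p^2)\sum_{t\ge0}\Theta^t=\frac{1+p^2}{1-\Theta},$$
and each is at most $\|\Lambda\|^4<1$. Monomials in the generators span the invariants. The first integral is thus at most
$$\prod(1-\omega)^{-1}\le\exp\frac{1+p^2}{(1-\Theta)(1-\|\Lambda\|^4)}.$$

Since $(\operatorname{tr}O)^2$ is the character of $\mathbb R^d\otimes\mathbb R^d$, the second integral counts the invariants that are bilinear in two extra vectors. Give these vectors correlation $1/2$. The second integral is then at most $16$ times the first integral for $p+2$ vectors. ∎

### Proof of Theorem 3.1(a)

Reveal $\mu_c$, $G_c$, $O\mu'_c$ and $OG'_cR_c^T$ for $c\le m$, where the $R_c$ are hidden independent Haar matrices. These determine the training distributions. The unlabeled distributions do not depend on $O$. Given $g=(O,R_1,\dots,R_m)$, the revealed data have law $\mathbb P_g$ with $p=m$.

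Let $Z$ be $(F_A^+WF)^T$ scaled to unit Frobenius norm, or zero if that matrix vanishes. Then $\operatorname{ov}(W)^2=\langle Z,O\rangle^2/d$. Moreover,
$$
\mathbb E\langle Z,O\rangle^2=\mathbb E_{\mathbb Q}\Big\langle Z\otimes Z,\int\mathcal L_g\,O\otimes O\,dg\Big\rangle\le C
$$
by Cauchy–Schwarz and Lemma 3.5.

For classification, also reveal the source parameters of all new categories and the vector $z'$ used in the query. Put $\hat z=z'/|z'|$. If the query comes from new category $j$, reveal the two vectors $O\mu'_j$ and $OG'_j\hat z$, but not $j$. The query can be simulated from these.

Let $\mathbb P^{(j)}$ be the law of all revealed data. Let $\mathbb Q'$ be the law obtained by replacing the revealed target parameters with independent standard Gaussians. It does not depend on $j$. Given $z'$, the ratio $d\mathbb P^{(j)}/d\mathbb Q'$ is the averaged likelihood ratio of Lemma 3.5, with the two extra source vectors $\mu_j$ and $G_j\hat z$. Hence
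$$
\frac1J\sum_j\mathbb P^{(j)}(\text{output }j)\le\frac CJ\sum_j\sqrt{\mathbb Q'(\text{output }j)}\le\frac C{\sqrt J}.\qquad\blacksquare
$$

### Proof of Theorem 3.1(b)

**The hypotheses of Theorem 3.3.** Since $\Theta>1$, we have $m\ge2$. Choose $L$ so that $\chi_c=\sum_{a=1}^L\rho_c^{4a}$ satisfies $\sum_c\chi_c/(1+\chi_c)>1$. By (1), $\lambda(\chi)>1$.

Fix a small $\varepsilon>0$. A sample covariance of $C(\varepsilon)d$ Gaussian vectors has relative error at most $\varepsilon$ in operator norm, with probability $1-o(1)$ [21]. This also covers unlabeled latent vectors: given $z$, such a vector is Gaussian with covariance $(\alpha^2+\beta^2+|z|^2/r)I$, and $|z|^2/r\to1$ uniformly over the $O(d)$ samples.

From now on $F_A,F_B$ denote the whitened feature maps. With probability $1-o(1)$:

* $F_A^TF_A$ and $F_B^TF_B$ are within $O(\varepsilon)$ of $I$;
* $H_c^\circ=F_A^{-1}H_cF_A$ and $H_c'^\circ=F_B^{-1}H'_cF_B$ are within $O(\varepsilon)$ of $S_c$ and $S'_c$;
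* $\|S_c\|$ and $\|S_c'\|$ are bounded.

Set $P_{c,a}=\rho_c^a\,\bar p_a(H_c^\circ)$ and $Q_{c,a}=\rho_c^a\,\bar p_a(H_c'^\circ)^T$. These matrices are traceless and bounded. By Lemma 3.4 and orthonormality, both $s_c$ and $\nu_c$ equal $\chi_c+O(\varepsilon)+o(1)$ in probability. So for small $\varepsilon$ the hypotheses of Theorem 3.3 hold with probability $1-o(1)$, with $R$ and $\delta$ independent of $\varepsilon$.

The matrices of category $c$ depend only on its own latent images and its own unlabeled batches. These families are independent across $c$, and the law of each is invariant under simultaneous orthogonal conjugation. We may therefore conjugate them by independent Haar matrices without changing their law, condition on the original families, and apply Theorem 3.3.

**Overlap.** Before scaling, the output in latent coordinates is $W^\circ=\mathcal T(F_A^{-1}Z_0F_B)$. The argument of $\mathcal T$ is an independent Gaussian matrix whose covariance lies between constant multiples of the identity.

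Given the data, $\operatorname{tr}W^\circ$ is a centered Gaussian. Its standard deviation is at least a constant times
$$\|\mathcal T^*(I)\|_F\ge\langle I,\mathcal T(I)\rangle/\sqrt d\ge\sqrt d\,\lambda^k/C,$$
where the last inequality holds with probability $1-o(1)$. Also $\mathbb E\|W^\circ\|_F^2\le C\lambda^{2k}$ under the conditioning above. Gaussian anticoncentration and Markov's inequality give $\operatorname{ov}(W)\ge b_1$ with probability at least $1-\eta$. The constant $b_1>0$ does not depend on $\varepsilon$.

**Classification.** Scale so that $\|W\|_F=\sqrt d$, and take $\varepsilon$ small compared with $b_1$. Then $|\operatorname{tr}(F_A^TWF_B)|\ge b_1d/2$.

The singular values of $W$ above a level $K'$ sum to at most $d/K'$. For a large constant $K'$, the matrix $M=F_A^T\tilde WF_B$ therefore satisfies $|\operatorname{tr}M|\ge b_1d/4$ and $\|M\|\le2K'$.

The score of a pair of images is $|\xi^TM\xi'|$, where $\xi,\xi'$ are their latent vectors. These vectors are independent of $M$. Given $z,z'$, their coordinates form independent, identically distributed Gaussian pairs. The covariance within a pair is $\rho_0(\alpha^2+z^Tz'/r)$ for images of the same category, and zero otherwise.

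Except with probability $e^{-\Omega(d)}$, the variances are bounded and the same-category covariance is at least $\rho_0\alpha^2/2$. The Hanson–Wright inequality [21] then gives, conditionally on $z,z'$,
$$\Pr\big[\,|\xi^TM\xi'-\mathbb E\,\xi^TM\xi'|>\rho_0\alpha^2b_1d/20\,\big]\le e^{-\Omega(d)}.$$
The conditional mean has absolute value at least $\rho_0\alpha^2b_1d/8$ for the correct category, and is zero for the others. A union bound over $J\le e^{bd}$ categories, with $b$ small, completes the proof. ∎

### Proof of Corollary 3.2

Output $\sum_c\Phi_c(W)$, summed over the $m'$ additional categories, each with its own unlabeled batches and with $L=1$. Work in latent coordinates, and insert Haar conjugations as above. With probability $1-o(1)$, the new matrices have norm at most $R$ and signals $s_c\ge1/R$, for a constant $R$ independent of $m'$.

The Weingarten formula with $q=2$ gives
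$$\mathbb E_{U_c}\big[P_cW^\circ Q_c^T\big]=s_c\,\tau(W^\circ)I+E_c,\qquad\|E_c\|_F=O(\|W^\circ\|_F/d).$$
The summands are conditionally independent, and each has Frobenius norm at most $R^2\|W^\circ\|_F$.

When $\operatorname{ov}(W)\ge b$, the sum is therefore a multiple of $I$ of Frobenius norm at least $(m'b/R)\|W^\circ\|_F$, plus an error whose mean square is $O(m')\|W^\circ\|_F^2$ for large $d$. Markov's inequality gives the claim. ∎
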